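# Simple hypothesis testing with bounded fan-in: An instance-optimal sample complexity formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simple binary hypothesis testing when the nodes that fuse information are as constrained as the users that collect it. Samples sit at the leaves of a tree chosen by the statistician. Every node hears at most $\Delta$ others and sends one of $D$ messages. For constant error probability, we determine the sample complexity of every pair of distributions $p,q$ on a finite set, up to factors depending only on $D$ and $\Delta$. It is the reciprocal of
$$\max_B \frac{|p(B)-q(B)|^s}{(p(B)+q(B))^{s-1}},$$
where the exponent $s=s(D,\Delta)$ does not depend on the pair. We show that $s-2=\Theta(1/(D^2\log\Delta))$. Thus the Hellinger distance no longer governs the problem, and the worst-case cost of communication constraints is polynomial. We also show that a number of messages logarithmic in the centralized sample complexity removes this cost, up to an absolute constant, even for $\Delta=2$. The main step is a power law, with no lower-order corrections, for bias amplification by read-once formulas over a finite alphabet.

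## 1 Introduction

A statistician who sees raw samples needs $n^*(p,q)\asymp 1/d_{\rm h}^2(p,q)$ of them to distinguish $p$ from $q$, where $d_{\rm h}$ is the Hellinger distance. Pensia, Jog, and Loh [PJL22] showed that quantizing each sample to $D$ values costs at most a factor $O(\max\{1,\log n^*/D\})$, and that this is tight; see also [BNOP21]. Sequential interaction does not reduce the cost [KPJ25].

These results leave one node unconstrained, since the server reads all $n$ messages. Decentralized detection has long considered trees, in which fusion is also distributed [Tsi93, TTW08, KM11]. We consider trees in which every node receives at most $\Delta$ messages, each from an alphabet of size $D$. The statistician chooses the tree and all the channels. We write $n^*(p,q;D,\Delta)$ for the least number of samples that suffices.

**The sample complexity of a given pair.** Our first question is the following:

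> *Which quantity takes the place of the Hellinger distance when fan-in is bounded?*

We show that there is an exponent $s=s(D,\Delta)$ such that, for all $p\ne q$ on a finite set,
$$
n^*(p,q;D,\Delta)\asymp_{D,\Delta}\frac1{W_s(p,q)},\qquad W_s(p,q):=\max_B\frac{|p(B)-q(B)|^s}{(p(B)+q(B))^{s-1}}. \tag{1}
$$
The lower bound covers all trees, however unbalanced, and all randomized node-dependent rules. The upper bound uses the same one-bit threshold quantizer for every sample.

For example, suppose $p$ and $q$ differ by a relative amount $\delta$ on a set of mass $w$ and agree elsewhere. The centralized complexity is of order $1/(w\delta^2)$, whereas (1) gives $1/(w\delta^s)$. Rare but strong evidence passes through the network at constant cost, while frequent but weak evidence does not. Two problems with the same centralized complexity can therefore differ polynomially.

**The cost of the constraint.** The second question concerns the size of this effect:

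> *How large is the exponent, and how many messages are needed to match the centralized test?*

We prove, with absolute constants, that
$$
s(D,\Delta)-2\asymp\frac1{D^2\log\Delta}. \tag{2}
$$
Among pairs whose centralized complexity is of order $n^*$, the largest value of $n^*(p,q;D,\Delta)$ is, up to absolute constants,
$$
(n^*)^{1+\Theta(1/(D^2\log\Delta))}\cdot\max\Big\{1,\frac{\log n^*}{D}\Big\}. \tag{3}
$$
Letting $\Delta\to\infty$ recovers the tight bound of [PJL22]. Taking $D\asymp\log n^*$ shows that a binary tree with $O(\log\log n^*)$ bits per edge is within a constant factor of the centralized test, for every pair. An unconstrained server already needs this many messages in the worst case.

**Related work.** The literature on detection in trees mostly fixes $(p,q)$ and studies how the error decays with $n$. Trees of bounded height often match the error exponent of the star [TTW08]. On regular trees, Kanoria and Montanari [KM11] proved subexponential decay for binary messages and for a class of rules with larger alphabets. These results do not describe the dependence on $(p,q)$ at constant error.

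The closest precedent for (1) concerns Bernoulli samples and $D=\Delta=2$. A network is then a read-once Boolean formula, and the optimal size for bias $\delta$ is of order $\delta^{-3.27\ldots}$ [Val84, Bop89, DZ97]. That result rests on an explicit optimal formula. We obtain a power law for all $D$ and $\Delta$ without identifying an optimizer.

The closest precedent for (2) is due to Jain, Koehler, Liu, and Mossel [JKLM19]. For broadcasting on regular trees, with one rule per level, they showed that $D$-valued messages miss the reconstruction threshold by an amount between two unspecified powers of $1/D$. We borrow their idea that an efficient score must be nearly Gaussian, which a $D$-valued variable cannot be. For paths, Braverman, Garg, and Zamir [BGZ21] found a memory threshold at bias $n^{-1/3}$. Lemma 3.5 is a moment inequality with the same exponent.

**Our contributions.**

1. (Instance-optimal formula.) Theorem 4.1 establishes (1).
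2. (Exponent and worst case.) Theorems 5.1 and 5.2 establish (2) and (3), with the tree topology optimized.
3. (Technical results.) Theorem 3.2 shows that the best amplification of a small bias by $n$ inputs is of order exactly $n^{1/s}$. It rests on a third-moment inequality for tandems (Lemma 3.5) and a moment comparison for arbitrary trees (Lemma 3.7).

Section 2 sets up the problem. Section 3 proves the power law, and Section 4 derives (1) from it. Section 5 proves (2) and (3).

## 2 Preliminaries

**Notation.** All alphabets are finite, and logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants; subscripts indicate further dependence. We write $\|\cdot\|_r$ for the $\ell_r$ norm of a vector and the $L_r$ norm of a random variable, and $r'$ for the conjugate exponent. We set $d_{\rm h}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

### 2.1 Hypothesis testing with bounded fan-in

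**Definition 2.1.** Let $D,\Delta\ge2$. A *$(D,\Delta)$-network* is a finite rooted tree whose internal nodes, including the root, have at most $\Delta$ children. Each leaf is a user who passes one sample through a channel with $D$ outputs. Each internal node passes its children's messages through a channel with $D$ outputs. The channels use independent randomness, and the root's message is the decision.

The samples are i.i.d. from $p$ or from $q$. The network *succeeds* if its two error probabilities sum to at most $0.1$. We let $n^*(p,q;D,\Delta)$ be the least number of leaves in a successful network.

Shared randomness does not help, since it can be fixed to its best value.

Let $n_{\rm coin}(\delta)$ denote the sample complexity when the sample is a $\pm1$ coin with mean $0$ under $q$ and mean $\delta\in(0,1]$ under $p$. The *gap* of a $\{0,1\}$-valued bit is the absolute difference between its means under the two hypotheses. A bit with gap at least $\delta$ can be turned into such a coin: subtract its mean under $q$, rescale, and use the result as the mean of a $\pm1$ variable. Hence, if some network with $N$ users outputs a bit with gap at least $\delta$, then
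$$
n^*(p,q;D,\Delta)\le N\,n_{\rm coin}(\delta). \tag{4}
$$

### 2.2 Definitions and basic facts

For $2\le s\le4$, let $\psi_s(x,y)=|x-y|^s/(x+y)^{s-1}$, with $\psi_s(0,0)=0$. This function is convex. Define
$$
V_s(p,q)=\sum_x\psi_s(p(x),q(x)),\qquad W_s(p,q)=\max_B\psi_s(p(B),q(B)).
$$
The two probabilities of any output symbol of a channel form a point in the convex hull of the points $(p(B),q(B))$. So every channel $\mathbf T$ with $D$ outputs satisfies
$$
V_s(\mathbf Tp,\mathbf Tq)\le\min\{V_s(p,q),\ D\,W_s(p,q)\}. \tag{5}
$$
The extreme points of this hull come from likelihood-ratio threshold sets, so $W_s$ can be computed by sorting. The reverse data processing inequality [PJL22, Theorem 3.2], applied to the $f$-divergence $V_s$, gives $W_s\le V_s\lesssim W_s\log(4/V_s)$. Thus (1) also holds with $V_s$ in place of $W_s$, up to one logarithm.

**Fact 2.2** ([Val84, Bop89, DZ97]). *Let $\alpha=\log2/\log(\sqrt5-1)=3.27\ldots$. For $D=\Delta=2$, we have $n_{\rm coin}(\delta)\asymp\delta^{-\alpha}$.*

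The upper bound shifts the two input probabilities to either side of the fixed point of the NAND map $x\mapsto1-x^2$ and iterates that map. It holds a fortiori for all $D$ and $\Delta$. The lower bound of [DZ97] applies to read-once formulas with arbitrary binary gates that amplify $(\frac12-\delta,\frac12+\delta)$ to $(\frac14,\frac34)$. A successful network for these two biases gives such a formula once its randomness is fixed.

**Fact 2.3.** *Let $S=\sum_jX_j$ be a sum of independent mean-zero variables, with $\operatorname{Var}S=\sigma^2>0$ and $\tau=\sum_j\mathbb E|X_j|^3$.*

1. *$\mathbb E|S|^3\le3\sigma^3+\tau$.*
2. *(Berry–Esseen.) The Kolmogorov distance between $S$ and $\mathcal N(0,\sigma^2)$ is at most $\tau/\sigma^3$.*

Part 1 follows by applying $|a+b|^3\le|a|^3+3a|a|b+3|a|b^2+|b|^3$ to the partial sums.

### 2.3 Scores

In proofs we allow *raw leaves*: leaf $j$ holds an observation $Y_j$ in any finite alphabet and passes it unquantized to its parent. The $Y_j$ are independent. Internal nodes remain constrained by $D$ and $\Delta$.

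Let $X_j$ be a mean-zero function of $Y_j$. For a node $v$, let $M_v$ be its message, $n_v$ the number of leaves below it, and $S_v$ the sum of their $X_j$. The *score* of $v$ is $Z_v=\mathbb E[S_v\mid M_v]$. We drop the subscript at the root. A subtree affects its ancestors only through its message, so
$$
\mathbb E[S_u\mid M_v]=\mathbb E[Z_u\mid M_v]\quad\text{whenever $u$ is below $v$.} \tag{6}
$$

## 3 A power law for amplification

A *coin network* has independent raw leaves $\xi_i\in\{\pm1\}$ and an output $F\in\{\pm1\}$. Let $\Phi(\mu)$ be the mean of $F$ when $\mathbb E\xi_i=\mu_i$, and let $g(x)=\Phi(x,\dots,x)$. Expectations in this section refer to fair coins. The *gradient* is $a_i=\partial_i\Phi(0)=\mathbb E[F\xi_i]$, and the *slope* is $g'(0)=\sum_ia_i$. The network is *centered* if $\Phi(0)=0$.

**Definition 3.1.** Let $A(n)$ be the supremum of the slope over centered coin networks with at most $n$ leaves. Define $s=s(D,\Delta)$ by $1/s=\sup_{n\ge2}\log A(n)/\log n$.

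We use three operations on coin networks.

- An affine self-map of $[-1,1]$, applied to the mean of an input or of the output, can be absorbed into a channel. In particular, inputs can be negated, and $(\Phi-\Phi(0))/2$ is realized by a centered network.
- A leaf can be deleted and replaced by private randomness.
- Placing a centered network at each leaf of another gives a centered network. Its gradient is the tensor product of the two gradients.

It follows that any $j$ of the numbers $|a_i|$ sum to at most $A(j)$ in a centered network, and to at most $2A(j)$ in general. The function $A$ is nondecreasing, subadditive, and supermultiplicative, and $1\le A(n)\le\sqrt n$. By Fekete's lemma, the supremum defining $1/s$ is a limit.

The NAND map has derivative of modulus $\sqrt5-1$ at its fixed point, which gives $A(2^k)\ge(\sqrt5-1)^k/4$. Thus $2\le s\le\alpha$.

### 3.1 Main result

**Theorem 3.2** (Power law). *For all $D,\Delta\ge2$,*
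$$A(n)\asymp_{D,\Delta}n^{1/s}\qquad\text{and}\qquad \delta^{-s}\lesssim n_{\rm coin}(\delta)\lesssim_{D,\Delta}\delta^{-s}.$$

The definition of $s$ gives only $A(n)=n^{1/s-o(1)}$. To remove the $o(1)$, we show that $A$ is also submultiplicative up to a constant. We then bound $g''$, so that a large slope produces a constant gap. Both steps cut the tree into parts of bounded size. The obstacle is that a tree may contain long paths fed by very small subtrees, which we handle in Section 3.3.

### 3.2 Gradient bounds

**Lemma 3.3.** *Every coin network satisfies $\|a\|_{s'}\le2$, and $|\Phi(\mu)-\Phi(0)|\le4\|\mu\|_s$ for all $\mu\in[-1,1]^n$.*

*Proof.* Suppose first that the network is centered. The entries of $a^{\otimes k}$ fall into at most $(k+1)^n$ classes of equal absolute value. A class of $N$ entries with absolute value $x$ has $Nx\le A(N)\le N^{1/s}$, that is, $Nx^{s'}\le1$. So $\|a\|_{s'}^{ks'}\le(k+1)^n$ for all $k$, and $\|a\|_{s'}\le1$. Centering a general network halves its gradient, which proves the first claim.

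If $\|\mu\|_\infty\le\frac12$, then $y\mapsto\Phi(\mu+y/2)$ is realized by a coin network. Hence $\|\nabla\Phi(\mu)\|_{s'}\le4$, and the second claim follows by integration. If $\|\mu\|_\infty>\frac12$, the claim is trivial. ∎

**Lemma 3.4.** *Consider a network with $k$ raw leaves and output $F\in\{\pm1\}$. Let $r>1$, and suppose that $\|a\|_{r'}\le\Lambda$ for all coin networks with $k$ leaves. Then*
$$\Big|\mathbb E\Big[F\sum_jX_j\Big]\Big|\le2\Lambda\Big(\sum_j\mathbb E|X_j|^r\Big)^{1/r}.$$

*Proof.* Take an independent copy $Y'$ of $Y$ and fair coins $\xi_j$. Feed the network $Y_j$ if $\xi_j=1$, and $Y_j'$ otherwise. Given $(Y,Y')$, this is a coin network with some gradient $a(Y,Y')$. The unused observation is independent of the output, so $\mathbb E[FX_j]$ in the original network equals $\mathbb E[a_j(Y,Y')(X_j-X_j')]$. Sum over $j$ and apply the inequalities of Hölder and Jensen. ∎

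### 3.3 A third-moment inequality for tandems

The next proof combines the variance of a martingale with its mean absolute difference. The second quantity is a weighted form of a potential used in [BRRY14].

**Lemma 3.5.** *Let $Y_1,\dots,Y_m$ be independent, and let $X_j$ be a mean-zero function of $Y_j$. Let $M_0$ be constant, and let $M_j=f_j(M_{j-1},Y_j)$ take at most $K$ values. Then $Z=\mathbb E[\sum_jX_j\mid M_m]$ satisfies*
$$\mathbb E|Z|^3\le2K^2\sum_j\mathbb E|X_j|^3.$$

*Proof.* Fix an event $E=\{M_m=z\}$ of probability $\pi>0$. The martingale $U_j=\mathbb P(E\mid Y_1,\dots,Y_j)$ is a function of $M_j$. Put $\mu_{j,u}=\mathbb P(M_{j-1}=u)$. On $\{M_{j-1}=u\}$, the increment $U_j-U_{j-1}$ is a mean-zero function $\zeta_{j,u}$ of $Y_j$. Orthogonality of increments gives
$$\sum_{j,u}\mu_{j,u}\,\mathbb E\zeta_{j,u}^2\le\pi.$$

Run an independent copy $U'$, and condition on both states at time $j-1$. By Jensen's inequality, the conditional mean of $|U_j-U_j'|$ is at least $|U_{j-1}-U'_{j-1}|$. If both states equal $u$, the increase is at least $\mathbb E|\zeta_{j,u}|$. Therefore
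$$\sum_{j,u}\mu_{j,u}^2\,\mathbb E|\zeta_{j,u}|\le\mathbb E|U_m-U_m'|\le2\pi.$$

By Cauchy–Schwarz, $\sum_{j,u}\mu_{j,u}^{3/2}\,\mathbb E|\zeta_{j,u}|^{3/2}\le\sqrt2\,\pi$. Hölder's inequality now gives
$$
\Big|\mathbb E\Big[\mathbb I_E\sum_jX_j\Big]\Big|=\Big|\sum_{j,u}\mu_{j,u}\mathbb E[\zeta_{j,u}X_j]\Big|\le(\sqrt2\,\pi)^{2/3}\Big(K\sum_j\mathbb E|X_j|^3\Big)^{1/3}.
$$
Cube, divide by $\pi^2$, and sum over $z$. ∎

Fix $\varepsilon\in(0,1)$ and a network with $n>1/\varepsilon$ raw leaves. Call a node $v$ *upper* if $n_v>\varepsilon n$. Call it a *piece* if it is not upper but its parent is. Every leaf lies below exactly one piece.

**Corollary 3.6.** *For every set $\mathcal U$ of pieces,*
$$\Big\|\mathbb E\Big[\sum_{u\in\mathcal U}Z_u\,\Big|\,M\Big]\Big\|_3\le\frac1\varepsilon\Big(2D^2\Delta^2\sum_{u\in\mathcal U}\mathbb E|Z_u|^3\Big)^{1/3}.$$

*Proof.* The upper nodes are internal, and fewer than $1/\varepsilon$ of them have no upper child. So they can be partitioned into fewer than $1/\varepsilon$ vertical paths.

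Apply Lemma 3.5 to each path. Here $Y_j$ consists of the randomness of the $j$th node and the messages of its children off the path. The variable $X_j$ is the sum of $Z_u$ over its children in $\mathcal U$, so $\mathbb E|X_j|^3\le\Delta^2\sum\mathbb E|Z_u|^3$ over those children. Conditioning on $M$ instead of the path's last message cannot increase the norm, by (6). Add the bounds for the paths. ∎

### 3.4 Clusters

In this subsection, $(D,\Delta)\ne(2,2)$. The majority of three coins can then be computed, so $A(3)\ge3/2$. Put $\beta=\log_3(3/2)=0.369\ldots$. Supermultiplicativity gives $s\le1/\beta<3$ and
$$
A(m)\le\tfrac32(m/n)^\beta A(n)\quad\text{for }m\le n. \tag{7}
$$
Since $3\beta>1.1$, it follows that for $0<x\le1$,
$$
\sum_uA(n_u)^3\le4x^{0.1}A(n)^3\quad\text{whenever }\sum_un_u\le n\text{ and }\max_un_u\le xn. \tag{8}
$$

A *cluster* is either a full subtree or a *context* $(v,u)$, meaning the subtree of $v$ with the subtree of an internal descendant $u$ removed. The size $|H|$ of a cluster $H$ is its number of leaves. Its *data* are its coins and the randomness of its nodes.

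The message $M_H$ of a subtree is the message of its root. The message of a context $(v,u)$ is the entire map from the message of $u$ to that of $v$. This map is determined by the data and takes at most $D^D$ values. The output of the network depends on the data of $H$ only through $M_H$. Let $S_H$ be the sum of the coins in $H$, and let $Z_H=\mathbb E[S_H\mid M_H]$.

**Lemma 3.7** (Moment comparison). *Every nonempty cluster of a coin network satisfies $\|Z_H\|_3\lesssim_{D,\Delta}A(|H|)$.*

*Proof.* We first prove $\|Z\|_3\le C_1A(n)$ for a full tree with $n$ leaves, by induction on $n$. Choose $\varepsilon$, then $\varepsilon'\le\varepsilon$, such that
$$4\varepsilon^{0.1}\le4^{-3},\qquad \varepsilon^{-1}\big(8D^2\Delta^2(\varepsilon')^{0.1}\big)^{1/3}\le\tfrac14,$$
and put $C_1=6^4/(\varepsilon')^2$. If $n\le1/\varepsilon$, then $\|Z\|_3\le n\le C_1$.

Otherwise, $Z=\mathbb E[\sum_uZ_u\mid M]$, with the sum over all pieces. By Corollary 3.6, the induction hypothesis, and (8), the pieces with $n_u<\varepsilon'n$ contribute at most $C_1A(n)/4$ to the norm.

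There are at most $1/\varepsilon'$ other pieces. Each satisfies $\|Z_u\|_1\le2A(n)$, because $\|Z_u\|_1$ is the slope of the network that outputs $\operatorname{sign}Z_u$. Hence
$$\|Z_u\|_2\le\|Z_u\|_1^{1/4}\|Z_u\|_3^{3/4}\le2C_1^{3/4}A(n).$$
By Fact 2.3 and (8), the sum of these scores has $L_3$ norm at most
$$3C_1^{3/4}A(n)/\sqrt{\varepsilon'}+C_1A(n)/4=\tfrac34C_1A(n).$$
This completes the induction.

For a context $(v,u)$, view the path from $u$ up to $v$ as a tandem whose state is the map composed so far. It has at most $D^D$ states, and its side inputs come from full subtrees. Lemma 3.5 and (8) give $\mathbb E|Z_H|^3\le8D^{2D}\Delta^2C_1^3A(|H|)^3$. ∎

We now split clusters recursively, as in the balancing of formulas [Bre74]. Let $H$ have size $m\ge2$.

- If $H$ is the subtree of $v$, let $w$ be its lowest node with $n_w>m/2$. The parts of $H$ are the context $(v,w)$ and the subtrees of the children of $w$.
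- If $H=(v,u)$, let $w$ be the lowest node on the path from $v$ to $u$ with $|(w,u)|>m/2$. Let $w'$ be its child on that path. The parts are $(v,w)$, $(w',u)$, and the subtrees of the other children of $w$.

Parts without leaves are ignored, and clusters of size one are not split. Each cluster has at most $\Delta+1$ parts, which are disjoint and partition its leaves. Two successive splittings at least halve the size. Starting from the whole tree, generation $i$ therefore consists of disjoint clusters of size at most $n2^{-\lfloor i/2\rfloor}$.

Any family of disjoint clusters can be *contracted*. A subtree becomes a raw leaf holding its data. A context $(v,u)$ becomes a node with two children, namely $u$ and a raw leaf holding its data. (If the cluster is the whole tree, we keep a root above the new leaf.) The result is a $(D,\Delta)$-network with raw leaves and the same output.

**Lemma 3.8** (Submultiplicativity). *$A(km)\lesssim_{D,\Delta}A(k)A(m)$ for all $k,m\ge1$.*

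*Proof.* Take a centered network with $n\le km$ leaves. We may assume $n>m$. For each $i\ge0$, a leaf belongs to at most two clusters of the hierarchy with size in $(m2^i,m2^{i+1}]$. Hence at most $4n/m$ clusters have size greater than $m$. The maximal clusters of size at most $m$ therefore number $\ell\le4(\Delta+1)k$, and they partition the leaves. Contract them.

In a coin network with $\ell$ leaves, the $j$th largest of the $|a_i|$ is at most $2A(j)/j\le3A(\ell)\ell^{-\beta}j^{\beta-1}$, by (7). Since $\beta>1/3$, summing gives $\|a\|_{3/2}\lesssim A(\ell)\ell^{-1/3}$. Lemma 3.4 with $r=3$ and Lemma 3.7 now yield
$$
g'(0)=\mathbb E\Big[F\sum_HZ_H\Big]\lesssim_{D,\Delta}A(\ell)\ell^{-1/3}\cdot\ell^{1/3}A(m).
$$
Finally, $A(\ell)\le4(\Delta+1)A(k)$ by subadditivity. ∎

**Lemma 3.9** (Curvature). *Every coin network with at most $n$ leaves satisfies $|g''(x)|\lesssim_{D,\Delta}n^{2/s}$ for $|x|\le\frac12$.*

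*Proof.* Since $y\mapsto g(x+y/2)$ is realized by another network, it suffices to bound $g''(0)=\sum_{i\ne j}\mathbb E[F\xi_i\xi_j]$. Any two leaves are separated by exactly one splitting. For distinct parts $J,J'$ of a cluster, independence gives $\mathbb E[FS_JS_{J'}]=\mathbb E[FZ_JZ_{J'}]$. Therefore
$$
g''(0)=\sum_H\mathbb E[FX_H],\qquad X_H:=\sum_{J\ne J'\text{ parts of }H}Z_JZ_{J'}.
$$
The variable $X_H$ is a mean-zero function of the data of $H$. By independence and Lemma 3.7, $\|X_H\|_s\le\|X_H\|_3\lesssim_{D,\Delta}|H|^{2/s}$.

Contract generation $i$, and apply Lemmas 3.3 and 3.4 with $r=s$. Up to a factor depending on $D$ and $\Delta$, this generation contributes at most
$$\Big(\sum_H|H|^2\Big)^{1/s}\le\big(n^2\,2^{-\lfloor i/2\rfloor}\big)^{1/s}.$$
Summing over $i$ proves the claim. ∎

### 3.5 Proof of Theorem 3.2

The bound $A(n)\le n^{1/s}$ holds by definition. A successful coin test has $|g(\delta)-g(0)|\ge1.8$, so Lemma 3.3 gives $n_{\rm coin}(\delta)\gtrsim\delta^{-s}$.

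Suppose $(D,\Delta)\ne(2,2)$, and let constants depend on $D$ and $\Delta$. By Lemma 3.8, $A(n^j)\le(CA(n))^j$. Taking $j$th roots and letting $j\to\infty$ gives $A(n)\ge n^{1/s}/C$. By Lemma 3.9, some centered network with at most $n$ leaves then satisfies
$$g(\delta)\ge c\,\delta n^{1/s}-C'\delta^2n^{2/s}\qquad(0\le\delta\le\tfrac12).$$
For $\delta\le c'$, where $c'$ is small enough, take $n=\lfloor(c'/\delta)^s\rfloor$. The output has a constant gap, and (4) with Fact 2.2 completes the test. For $\delta>c'$, Fact 2.2 suffices.

Suppose $D=\Delta=2$. In view of Fact 2.2 and the NAND bound on $A$, it remains to show $s\ge\alpha$. For $t>s$, there is a centered network with $N\ge2$ leaves and slope greater than $N^{1/t}$. It satisfies $g(x)\ge N^{1/t}x$ on some interval $[0,x_1]$. Compose it with itself until the bias exceeds $x_1$, and then apply Fact 2.2. This gives $n_{\rm coin}(\delta)\lesssim_t\delta^{-t}$, so $t\ge\alpha$. ∎

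## 4 Simple binary hypothesis testing

**Theorem 4.1.** *Let $D,\Delta\ge2$ and $s=s(D,\Delta)$. For all distributions $p\ne q$ on a finite set,*
$$
\frac1{D\,W_s(p,q)}\lesssim n^*(p,q;D,\Delta)\lesssim_{D,\Delta}\frac1{W_s(p,q)}.
$$
*The upper bound is attained with every sample reduced to one bit by the same likelihood-ratio threshold.*

### 4.1 Upper bound

**Lemma 4.2.** *Suppose a set $B$ has probability $w>0$ under one hypothesis and $w(1-\delta)$ under the other. Then a $(2,2)$-network with at most $2/w$ users outputs a bit with gap at least $\delta/4$.*

*Proof.* Take the OR of the indicators of $B$ over $N=\lceil1/(2w)\rceil$ users. The gap is
$$(1-w+w\delta)^N-(1-w)^N\ge Nw\delta(1-w)^{N-1}\ge\delta/4.\qquad∎$$

Choose a threshold set $B$ attaining $W_s(p,q)$. Put $w=\max\{p(B),q(B)\}$ and $\delta=|p(B)-q(B)|/w$, so that $w\delta^s\ge W_s(p,q)$. Lemma 4.2, inequality (4), and Theorem 3.2 give $n^*(p,q;D,\Delta)\lesssim_{D,\Delta}1/(w\delta^s)$, as required.

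### 4.2 Lower bound

By (5), it suffices to apply the following proposition to the users' messages.

**Proposition 4.3.** *Suppose a network succeeds when its $i$th raw leaf has law $p_i$ under one hypothesis and $q_i$ under the other. Then $\sum_iV_s(p_i,q_i)\gtrsim1$.*

*Proof.* We generate each observation from a coin with a random bias. Fix a leaf and omit its index. Put $m=(p+q)/2$ and $\theta=(p-q)/(p+q)$ on the support of $m$. Draw a pair $(x,y)$ from the distribution
$$\tfrac12\big(p(x)q(y)+q(x)p(y)\big)=m(x)m(y)(1-\theta_x\theta_y),$$
which does not depend on the hypothesis. Let $\delta=(\theta_x-\theta_y)/(1-\theta_x\theta_y)$. Toss a coin with mean $\delta$ under $p$ and mean $-\delta$ under $q$. Output $x$ on $+1$ and $y$ on $-1$.

Under $p$, the triple $(x,y,+1)$ has probability $p(x)q(y)/2$, and $(x,y,-1)$ has probability $q(x)p(y)/2$. So the output has law $p$. Under $q$, it likewise has law $q$.

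The addition formula for $\tanh$ gives $|\delta|\le2\max\{|\theta_x|,|\theta_y|\}$. Since the law of $(x,y)$ is at most $2m(x)m(y)$,
$$\mathbb E|\delta|^s\le2^{s+2}\,\mathbb E_m|\theta|^s=2^{s+1}V_s(p,q).$$

Do this independently at every leaf, and condition on all the pairs. The network becomes a coin network with mean vector $\pm\boldsymbol\delta$. Success and Lemma 3.3 imply
$$
1.8\le\mathbb E\big|\Phi(\boldsymbol\delta)-\Phi(-\boldsymbol\delta)\big|\le8\Big(\sum_i\mathbb E|\delta_i|^s\Big)^{1/s}.
$$
Since $s\le\alpha$, the proposition follows, and so does Theorem 4.1. ∎

## 5 The exponent and the worst case

**Theorem 5.1.** *For all $D,\Delta\ge2$, we have $s(D,\Delta)-2\asymp1/(D^2\log\Delta)$.*

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. For $p\ne q$, put $\rho=d_{\rm h}^2(p,q)$ and $R=\max\{1,\log(4/\rho)/D\}$. Then, for all $D,\Delta\ge2$,*
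$$n^*(p,q;D,\Delta)\lesssim R\,(4/\rho)^{1+C/(D^2\log\Delta)}.$$
*Conversely, for every $\rho_0\in(0,1)$ there is a pair with $\rho\asymp\rho_0$ such that, for all $D,\Delta\ge2$,*
$$n^*(p,q;D,\Delta)\gtrsim R\,(4/\rho)^{1+c/(D^2\log\Delta)}.$$

### 5.1 Lower bound on the exponent

Quantizing a Gaussian to $D$ values loses a fraction of order $1/D^2$ of its variance. We show that a network with many small inputs pays this loss repeatedly, whatever its shape. Put
$$\kappa=\frac{\log(D\Delta)}{800D^2\log\Delta}\in\Big[\frac1{800D^2},\frac1{800D}\Big].$$

**Lemma 5.3.** *Suppose a network with raw leaves has $\sum_j\operatorname{Var}X_j\le1$ and $\sum_j\mathbb E|X_j|^3\le1/(100D^3)$. Then $\operatorname{Var}Z\le1-\kappa$.*

*Proof.* Let $\omega(v)=\operatorname{Var}S_v$ be the *weight* of $v$, and let $e(v)=\omega(v)-\operatorname{Var}Z_v=\mathbb E(S_v-Z_v)^2$. Put $\eta=1/D$ and $b=1/(32D^2)$. We may assume that the root has $\omega\ge1/2$ and $e\le\eta/10$, since otherwise there is nothing to prove. Call $v$ *heavy* if $\omega(v)\ge\eta$. The third-moment assumption implies that no leaf is heavy.

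Let $\mathcal A$ be a set of proper descendants of $v$, none below another. Let $Y=\sum_{u\in\mathcal A}Z_u$, and let $T$ be the sum of $X_j$ over the leaves of $v$ not covered by $\mathcal A$. By (6), $Z_v=\mathbb E[Y+T\mid M_v]$, so
$$
e(v)=\sum_{u\in\mathcal A}e(u)+\mathbb E(Y+T-Z_v)^2. \tag{9}
$$
In particular, every sum $\sum_{u\in\mathcal A}e(u)$ is at most $\eta/10$. Call $\mathcal A$ *admissible* if $\operatorname{Var}T\ge\eta$. For heavy $v$, let $e^*(v)$ be the maximum of $\sum_{u\in\mathcal A}e(u)$ over admissible sets, which include the empty set.

**Step 1: $e(v)\ge e^*(v)+b\,\omega(v)$ for heavy $v$.** Fix an admissible $\mathcal A$. Let $I$ be the set of points within distance $\sqrt{\omega(v)}/(4D)$ of a value of $Z_v$. It is a union of at most $D$ intervals. By Berry–Esseen, replacing $T$ or $S_v$ by a centered Gaussian of equal variance changes the probability of any translate of $I$ by at most $0.02$.

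Let $G$ be an independent Gaussian matching $T$, and let $Y'=\sum_{u\in\mathcal A}S_u$. Then $\mathbb E(Y-Y')^2\le\eta/10$. So $Y+G$ and $Y'+G$ are within total variation distance $\mathbb E|Y-Y'|/\sqrt{2\pi\eta}\le0.13$.

Pass successively from $Y+T$ to $Y+G$, to $Y'+G$, to $Y'+T=S_v$, and to $\mathcal N(0,\omega(v))$. The last distribution gives $I$ probability at most $1/(2\sqrt{2\pi})\le0.2$. Thus $\mathbb P(Y+T\in I)\le0.39$. The last term of (9) is therefore at least $\omega(v)/(32D^2)$.

**Step 2: accumulating the losses.** Put $\omega_0=2\Delta\eta$ and $f(x)=x\log(x/\omega_0)/(12\log\Delta)$. We show by induction that $e^*(v)\ge bf(\omega(v))$ for heavy $v$. This is trivial unless $\omega:=\omega(v)>\omega_0$.

Descend from $v$, always to a child of largest weight. Stop at the first node $v'$ with $\omega(v')\le\omega-\eta$, and let $u$ be its parent. Since $\omega(u)>\omega-\eta$, the node $v'$ is heavy. The heavy children of $u$ have total weight $y\ge\omega-\Delta\eta\ge\omega/2$.

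If $v'$ is the only heavy child, use the admissible set $\{v'\}$. Otherwise, use all heavy children except the lightest, together with an optimal admissible set for the lightest. In both cases, Step 1 gives
$$e^*(v)\ge\sum_{z\text{ heavy child of }u}e^*(z)+b\omega/4.$$
By induction and convexity, the sum is at least $b\,y\log(y/(\Delta\omega_0))/(12\log\Delta)$. The claim follows because
$$
\omega\log\frac\omega{\omega_0}-y\log\frac y{\Delta\omega_0}=(\omega-y)\log\frac\omega{\omega_0}+y\log\frac{\Delta\omega}y\le\frac\omega2+\omega\log(2\Delta)\le3\omega\log\Delta.
$$

At the root, the two steps give
$$e\ge\frac b2\Big(1+\frac{\log(D/(4\Delta))}{12\log\Delta}\Big)\ge\frac{b\log(D\Delta)}{24\log\Delta}\ge\kappa.\qquad∎$$

*Proof of the lower bound in Theorem 5.1.* Define the norm $\|Z\|_*=\max\{\|Z\|_2,\|Z\|_3/2\}$, and set
$$\Gamma=D\Delta,\qquad\varepsilon=\Gamma^{-28},\qquad\varepsilon'=\Gamma^{-444},\qquad\gamma=\frac{\kappa}{1776\log\Gamma}\asymp\frac1{D^2\log\Delta}.$$
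We prove by induction that $\|Z\|_*\le\varepsilon^{-\gamma}n^{1/2-\gamma}$ for every network on $n$ fair coins, with $X_j=\xi_j$. For $n\le1/\varepsilon$, this follows from $\|Z\|_*\le\|S\|_*\le\sqrt n$.

For larger $n$, divide all scores by $\varepsilon^{-\gamma}n^{1/2-\gamma}$. Put $x_u=n_u/n$ for each piece $u$. The induction hypothesis and $\gamma\le1/12$ give
$$\operatorname{Var}Z_u\le x_u^{1-2\gamma},\qquad\mathbb E|Z_u|^3\le8x_u^{5/4}.$$
By Corollary 3.6, the pieces with $x_u<\varepsilon'$ contribute to $\|Z\|_*$ at most
$$\varepsilon^{-1}\big(16\Gamma^2(\varepsilon')^{1/4}\big)^{1/3}\le\Gamma^{-7}\le\kappa/4.$$

The remaining pieces have total variance at most $(\varepsilon')^{-2\gamma}=e^{\kappa/2}$. Their third moments sum to at most $8\varepsilon^{1/4}\le1/(100D^3)$. Regard all pieces as raw leaves, with $X_u=e^{-\kappa/4}Z_u$ for these pieces and $X_u=0$ for the others. The resulting root score has $L_2$ norm at most $1-\kappa/2$ by Lemma 5.3, and $L_3$ norm at most $4^{1/3}$ by Fact 2.3. Altogether,
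$$\|Z\|_*\le e^{\kappa/4}(1-\kappa/2)+\kappa/4\le1.$$

This completes the induction. A slope is at most $\|Z\|_1$, so $1/s\le1/2-\gamma$ and $s\ge2+4\gamma$. ∎

### 5.2 Upper bound on the exponent

We need a way to add variables of very different magnitudes. A node forwards an exceptionally large value if it has seen one, and otherwise quantizes the sum. Put $c_0=10^{-6}$ and $D_0=2\cdot10^6$.

**Lemma 5.4.** *Let $D\ge D_0$. Let $X$ have mean zero, variance $\sigma^2>0$, and at most $D/2$ values, with $\mathbb P(X\ne x_0)\le w\le\frac12$ for some $x_0$. Place independent copies of $X$ at the $N$ leaves of a tree. Suppose all leaves have equal depth, and all nodes at height $k$ have the same number of children, between $2$ and $\Delta$. Let $N_k$ be the number of leaves below such a node. If at most $c_0D^2$ heights $k\ge1$ satisfy $N_kw>1/16$, then there are channels for which $\operatorname{Var}Z\ge N\sigma^2/2$.*

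*Proof.* Put $K=\lfloor D/8\rfloor$, $\lambda=K/50$, and $\sigma_k^2=N_k\sigma^2$. Call height $k$ *early* if $N_kw\le1/16$, and *late* otherwise. A value $x$ is *exceptional* at an early height if $x\ne x_0$, and at a late height if $|x|>\lambda\sigma_k$. Since $|x_0|\le\sqrt2\sigma$, the exceptional sets decrease with $k$.

Leaves send their values. If an exceptional value occurs below a node, the node sends the one of largest magnitude, with ties broken by sign. It can determine this from its children's messages. Otherwise, it forms the sum $Y$ of its children's scores and sends the point nearest to $Y/\sigma_k$ in the grid
$$\{\pm j/K:0\le j\le K\}\cup\{\pm K/j:1\le j\le K\}.$$
This uses at most $D$ messages. The grid approximates every $x$ to within $\max\{1,x^2\}/K$.

Let $\ell_k=\mathbb E\operatorname{Var}(Y\mid M_v)/\sigma_k^2$ for a node $v$ at height $k$. Then $\operatorname{Var}Z=N\sigma^2(1-\sum_k\ell_k)$. Let $E$ be the event that $v$ sends an exceptional value $x^*$. By conditional Jensen and independence,
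$$
\mathbb E[(Y-x^*)^2;E]\le\sum_i\mathbb E[(S_v-X_i)^2;X_i\text{ exceptional}]\le\sigma_k^2N_k\,\mathbb P(X\text{ exceptional}).
$$
At an early height, $Y$ is constant on $E^c$. Hence $\ell_k\le N_kw$, and the early losses sum to at most $1/8$.

At a late height, the event $E$ contributes at most $1/\lambda^2$ to $\ell_k$. On $E^c$, the sum $S_v$ equals the sum $\tilde S$ of the truncated variables $\tilde X_i=X_i\mathbb I\{|X_i|\le\lambda\sigma_k\}$. Since $|\mathbb E\tilde S|\le\sigma_k/\lambda$,
$$\mathbb E[Y^4;E^c]\le\mathbb E\tilde S^4\le32\sigma_k^4+128N_k\mathbb E\tilde X^4.$$
Therefore
$$
\ell_k\le\frac1{\lambda^2}+\frac{33}{K^2}+\frac{128}{K^2\sigma^2}\,\mathbb E\Big[X^2\cdot\frac{X^2}{\sigma_k^2}\,\mathbb I\{|X|\le\lambda\sigma_k\}\Big].
$$
As $\sigma_k^2$ at least doubles with each height, the last terms sum to at most $256\lambda^2/K^2<0.11$. The first two terms sum to at most $2533c_0D^2/K^2\le1/4$. The total loss is below $1/2$. ∎

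**Corollary 5.5.** *Let $X=P/Q-1$ have variance $\sigma^2$ under $Q$, and suppose that $\max|X|^2\le N\sigma^2\le1/144$. Assume either that Lemma 5.4 applies under $Q$, or that $N\le\Delta$ and $X$ has at most $D$ values. Then $N$ users can output a bit with gap at least $\sigma\sqrt N/24$ between $P$ and $Q$.*

*Proof.* Output $F=\operatorname{sign}Z$. In the second case, the root sees every value, and we use $Z=S$. We have $\mathbb EZ^2\ge N\sigma^2/2$ and $\mathbb EZ^4\le\mathbb ES^4\le4N^2\sigma^4$. Hence
$$\mathbb E_Q[FS]=\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sigma\sqrt N/6.$$
The remainder $\prod_i(1+X_i)-1-S$ has second moment $(1+\sigma^2)^N-1-N\sigma^2\le(N\sigma^2)^2$. So $\mathbb E_PF-\mathbb E_QF\ge\sigma\sqrt N/6-N\sigma^2\ge\sigma\sqrt N/12$. ∎

**Proposition 5.6.** *There is $t\in(2,4]$ with $t-2\lesssim1/(D^2\log\Delta)$ such that $n_{\rm coin}(\delta)\lesssim\delta^{-t}$ for all $\delta\in(0,1]$.*

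*Proof.* Let $m=\lfloor c_0D^2\rfloor$ if $D\ge D_0$, and $m=1$ otherwise. Put $N_*=2^{m\lfloor\log_2\Delta\rfloor}$, so that $\log N_*\gtrsim D^2\log\Delta$. If $N_*<24^4$, take $t=4$ and use Fact 2.2. Otherwise, define $t$ by $N_*^{1/t}=\sqrt{N_*}/24$. In both cases, $t-2\le8\log24/\log N_*$.

Let $N\le N_*$ be a power of two. By Corollary 5.5, $N$ coins of bias $x$ yield one coin of bias $x\sqrt N/24$, provided $x\sqrt N\le1/12$. Apply this with $N=N_*$ for as long as it is allowed. We reach a bias $x$ using $(x/\delta)^t$ samples.

If $x\le1/12$, apply it once more with the largest allowed $N$, which is at most $x^{-2}\le x^{-t}$. The bias is now at least an absolute constant, and Fact 2.2 finishes the test. ∎

Since $n_{\rm coin}(\delta)\gtrsim\delta^{-s}$, we obtain $s\le t$. This completes the proof of Theorem 5.1.

### 5.3 Proof of Theorem 5.2

Both directions use dyadic likelihood-ratio bins, following [PJL22, BNOP21].

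**Upper bound.** We construct a network with $N$ users whose output has gap at least $\delta$, where
$$\delta\gtrsim\sqrt\rho\qquad\text{and}\qquad N/\delta^2\lesssim R/\rho.$$
Then (4) and Proposition 5.6 give $n^*(p,q;D,\Delta)\lesssim R\rho^{-t/2}$, as required.

By symmetry, assume that the symbols with $p>q$ contribute at least $\rho/2$ to $d_{\rm h}^2$. If those with $p\ge2q$ contribute at least $\rho/4$, they have $p$-probability at least $\rho/4$, and Lemma 4.2 suffices.

Otherwise, let $B_j=\{2^{-j}\le p/q-1<2^{1-j}\}$ for $j\ge1$. Then $\sum_jq(B_j)4^{-j}\ge\rho/4$. The $O(\log(4/\rho))$ indices with $4^{-j}\ge\rho/8$ account for at least $\rho/8$ of this sum. If $D<D_0$, apply Lemma 4.2 to the best of these bins.

If $D\ge D_0$, put $k=\lfloor D/2\rfloor-1$. Some block $j_0,\dots,j_0+k-1$ with $4^{-j_0}\ge\rho/8$ contributes $\gtrsim\rho/R$. Each user first replaces its sample by a draw from $q$ with probability $39/40$. If the result lies in a bin $B_j$ of the block, the user reports $j$ with probability $1/2$. In all other cases, it reports $0$.

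Let $P,Q$ be the laws of the report. Put $X=P/Q-1$ and $b=2^{1-j_0}/40$, and let $w\le1/2$ be the $Q$-probability of a nonzero report. On nonzero reports, $X\in[b2^{-k},b]$. Hence
$$|X|\le b,\qquad\sigma^2\ge wb^24^{-k},\qquad\sigma^2\gtrsim\rho/R.$$
Let $N$ be the least power of two with $N\sigma^2\ge b^2$. Then $N\sigma^2\le2b^2\le1/144$ and $Nw\le2^D$. The complete binary tree on $N$ leaves has at most $D+5\le c_0D^2$ late heights. Corollary 5.5 gives $\delta=b/24$, which has the required properties.

**Lower bound.** For $k\ge1$, define distributions on $\{\pm1,\dots,\pm k\}$ by
$$q(\pm j)\propto4^j,\qquad p(\pm j)=q(\pm j)(1\pm2^{-k-j}).$$
Then $\rho\asymp\chi^2(p\|q)\asymp k16^{-k}$, so some $k\asymp\log(4/\rho_0)$ gives $\rho\asymp\rho_0$.

The variable $X=p/q-1$ satisfies $q(|X|>x)\lesssim16^{-k}/x^2$. Thus every $[0,1]$-valued function $\phi$ has
$$|\mathbb E_q[\phi X]|\le\int_0^\infty\min\{\mathbb E_q\phi,\ q(|X|>x)\}\,dx\lesssim\sqrt{16^{-k}\,\mathbb E_q\phi}.$$
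It follows that $\chi^2(\mathbf Tp\|\mathbf Tq)\lesssim\min\{D,k\}16^{-k}\asymp\rho/R$ for every channel with $D$ outputs. Since $|X|\le2^{-k}\lesssim\rho^{1/4}$,
$$V_s(\mathbf Tp,\mathbf Tq)\lesssim\rho^{(s-2)/4}\cdot\rho/R.$$
Proposition 4.3 and Theorem 5.1 complete the proof. ∎

## 6 Discussion

For fixed $D$ and $\Delta$, a single exponent determines the sample complexity of every simple binary testing problem on trees, up to constants. The higher-order divergences covered by the reverse data processing inequality of [PJL22] thereby acquire an operational meaning.

Several questions remain. We know the exact value of $s$ only for $D=\Delta=2$. The constant in the upper bound of Theorem 4.1 is of order $D^{O(D)}\Delta^{O(1)}$, because Lemma 3.7 records an entire transition map, and it may be far from optimal. If internal nodes also hold samples, Proposition 4.3 gives the lower bound $\Omega(1/V_{s(D,\Delta+1)}(p,q))$, but we have not identified the exact exponent for that model. It would also be useful to extend the formula to vanishing error probability and to more than two hypotheses.

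## References

[BGZ21] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[BNOP21] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 2021.

[Bop89] R. B. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, 5, 1989.

[Bre74] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

[BRRY14] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43, 2014.

[DZ97] M. Dubiner and U. Zwick. Amplification by read-once formulas. *SIAM Journal on Computing*, 26, 1997.

[JKLM19] V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[KM11] Y. Kanoria and A. Montanari. Subexponential convergence for information aggregation on regular trees. arXiv:1104.2939, 2011.

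[KPJ25] H. Kazemi, A. Pensia, and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686, 2025.

[PJL22] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

[Tsi93] J. N. Tsitsiklis. Decentralized detection. *Advances in Statistical Signal Processing*, 2, 1993.

[TTW08] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win. Data fusion trees for detection: Does architecture matter? *IEEE Transactions on Information Theory*, 54, 2008.

[Val84] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.
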